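# Smoothing Policies and Horizon-Free Safe Policy Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The step size and batch size of safe policy gradient methods deteriorate polynomially with the effective horizon $H$. We show that the horizon can be replaced by the rank of the dynamics, without learning a model, a representation or a critic. Suppose the transition kernel is within a factor $1\pm1/2$ of some kernel of rank $m$. This covers low-rank MDPs with unknown features, POMDPs with $m$ hidden states, and noisy control systems with discontinuous dynamics. We prove that the absolute advantages along an episode then sum, in expectation, to $O(m)$ times the performance. For policies with bounded score and observed information, the smoothness constant drops from order $H$ to order $m^2$, which is tight. We obtain actor-only algorithms that improve monotonically and reach a stationary point from a number of episodes with no explicit dependence on the number of parameters and at most polylogarithmic dependence on $H$. For Softmax policies, $H$ does not appear at all. Every executed policy retains a fraction $\lambda$ of the best performance attained so far. At fixed rank and accuracy, the optimal cost of this guarantee is $\min\{H,(1-\lambda)^{-2}\}$ episodes, up to logarithmic factors.

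**Keywords:** Policy Gradient, Monotonic Improvement, Horizon-Free Learning, Low-Rank MDPs

## 1 Introduction

Policy gradient methods ask very little of the environment. They need no model, no value function class, and no access to the true state. Their main weakness is the horizon. A change of policy acts at every time step, so its effects may accumulate and updates must be small. The return must also be attributed to many random actions, so batches must be large. Both problems become severe when learning takes place on a real system and performance must not drop.

Papini, Pirotta and Restelli (2022) studied this setting through *smoothing policies*, whose scores and observed information have bounded moments. They proved that such policies make the performance smooth in every MDP. From this they derived Safe Policy Gradient (SPG), which improves monotonically with high probability. They also introduced the weaker *milestone constraint*, which requires performance to stay above a fraction $\lambda$ of its running maximum.

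Scale the rewards to $[0,1/H]$, where $H=1/(1-\gamma)$. The sharpened smoothness constant of Yuan et al. (2022) and the variance bound for the gradient estimator are then both of order $H$. Together they give $\widetilde O(H^2\epsilon^{-4})$ episodes for reaching an $\epsilon$-stationary point. Variance reduction improves the exponent of $\epsilon$ but leaves a polynomial in $H$.

Horizon-free learning is known to be possible in tabular and linear MDPs, where states or features are given and can support a model or a value function (Zhang et al., 2022, 2024). For a learner that has only a policy class, the evidence has been negative: in MDPs of rank $m$, competing with an arbitrary finite class can require $H^{\Omega(m)}$ episodes (Dann et al., 2021). We show that smoothing policies allow horizon-free learning with a policy class alone. Our results are the following.

1. **The rank bounds the total advantage.** For dynamics of coarse rank $m$, a robust form of rank defined in Section 3.1,
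$$\mathbb E\sum_{t\ge0}\gamma^t|A^\pi(s_t,a_t)|\le 26(m+1)\,J(\pi)$$
for all nonnegative rewards and all discount factors (Theorem 1). No mixing, reachability or conditioning assumption is involved.
2. **Smoothness is horizon-free.** The smoothness constant is $O(m^2G^2)$, where $G$ depends only on the policy class and a tail level (Theorem 4).
3. **Safe learning is horizon-free.** Under the milestone constraint, $\mathrm{poly}(m,G,1/\epsilon,\log H)/(1-\lambda)^2$ episodes suffice to reach an $\epsilon$-stationary point (Theorem 7). For linear Softmax and Gaussian policies the count is $\widetilde O(m^4G^4(1-\lambda)^{-2}\epsilon^{-4})$ (Theorem 8).
4. **The relaxation to $\lambda<1$ is necessary.** Every learner needs $\Omega(\min\{H,(1-\lambda)^{-2}\})$ episodes, already with four hidden states (Theorem 10).

Section 2 fixes the setting. Section 3 proves the structural results, Section 4 constructs the estimators, and Section 5 gives the algorithms and the lower bound. Section 6 compares these results with earlier work.

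## 2 Preliminaries

### 2.1 Markov decision processes

We consider an MDP with measurable state and action spaces, transition kernel $p$, reward $r\ge0$, discount factor $\gamma$ and initial distribution $\mu$. As is customary in horizon-free analysis, we assume that the return $\sum_t\gamma^tr(s_t,a_t)$ is almost surely at most $1$, from every state and under every policy. This includes both $r\in[0,1-\gamma]$ and a single unit reward for reaching a goal. All policies are stationary, and $p_\pi$ denotes the state kernel induced by $\pi$.

Let $w^\pi=\sum_t\gamma^t\,\mathbb P((s_t,a_t)\in\cdot)$ be the occupancy measure, which has mass $H$. We use the same symbol for its state marginal and omit $\pi$ when it is clear. For a bounded function $f(s,a)$, write $\|f\|_1=\int|f|\,dw$. Let $V_f$, $Q_f$ and $A_f=Q_f-V_f$ be the value, action-value and advantage functions of $\pi$ when $f$ is the reward. The subscript is omitted when $f=r$. The performance is $J(\pi)=\int r\,dw^\pi$, and $|A|\le1$.

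The performance difference lemma (Kakade and Langford, 2002) states that
$$\int f\,dw^{\pi'}-\int f\,dw^{\pi}=\int A^\pi_f\,dw^{\pi'}.\tag{1}$$

### 2.2 Parametric policies

Let $\{\pi_\theta:\theta\in\mathbb R^d\}$ have score $\psi=\nabla\log\pi_\theta(a|s)$. We adopt the usual regularity conventions: $\log\pi_\theta$ and $J$ are twice continuously differentiable in $\theta$, and derivatives may be taken under integrals. Writing $\mathbb E_a$ for expectation over $a\sim\pi_\theta(\cdot|s)$, we have $\mathbb E_a\psi=0$ and $\mathbb E_a[\psi\psi^\top+\nabla^2\log\pi_\theta]=0$. The policy gradient and policy Hessian formulas (Sutton et al., 2000; Papini et al., 2022, Section 3.2) therefore read
$$\nabla J=\int\psi A\,dw,\qquad
\nabla^2J=\int\Big[(\psi\psi^\top+\nabla^2\log\pi_\theta)A+\psi\nabla Q^\top+\nabla Q\,\psi^\top\Big]dw.\tag{2}$$
A parameter is *$\epsilon$-stationary* if $\|\nabla J(\theta)\|\le\epsilon$. Vector norms are Euclidean.

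### 2.3 Actor-only learning and safety

In each episode, the learner executes a policy of its choice. It observes the inputs of the policy, the actions and the rewards. The executed policies $\pi^{(1)},\pi^{(2)},\dots$ satisfy the *$\lambda$-milestone constraint* if
$$J(\pi^{(i)})\ge\lambda\max_{0\le j<i}J(\pi^{(j)})\quad\text{for all }i\ge1,\qquad\text{where }\pi^{(0)}=\pi_{\theta_0}.$$
The case $\lambda=1$ is monotonic improvement.

We count episodes and treat them as infinite. This is only a convenience. Our horizon-free algorithms work equally well if a return $R$ is replaced by a Bernoulli$(R)$ draw. By coupling these draws, truncating the returns of $N$ episodes after $H\log(N/\delta)$ steps adds at most $\delta$ to the failure probability.

## 3 Horizon-Free Smoothness

### 3.1 Coarse rank

**Definition 1.** A Markov kernel $P$ has *coarse rank* at most $m$ if there is a kernel $\widetilde P$ such that
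$$\tfrac12P(\cdot|s)\le\widetilde P(\cdot|s)\le\tfrac32P(\cdot|s)\quad\text{for all }s,$$
and the space $\{\widetilde Ph:h\text{ bounded and measurable}\}$ has dimension at most $m$.

**Assumption 1.** There are integers $m,\tau\ge1$ such that, for every $\theta$, the $\tau$-step kernel $p_{\pi_\theta}^\tau$ has coarse rank at most $m$. We set
$$\kappa=26(m+1)\tau.$$

The learner knows $\kappa$ and nothing else about the dynamics. In each of the following cases, the assumption holds with $\tau=1$ for every policy.

- **Low-rank MDPs.** Here $p(\cdot|s,a)=\sum_{i\le m}\phi_i(s,a)\nu_i(\cdot)$, with unknown signed factors of any magnitude.
- **POMDPs with $m$ hidden states.** The state is the pair formed by the hidden state and the observation it emits. The policy reads only the observation.
- **Noisy nonlinear systems.** Let $s'=F(s,a)+\xi$ in $\mathbb R^n$, where $F$ is measurable, $\|F\|\le\rho$, and $\xi$ has density proportional to $e^{-\|\xi\|/\sigma}$. Rounding $F$ to a $\sigma/3$-net changes the density by a factor within $e^{\pm1/3}$. Hence $m\le(1+6\rho/\sigma)^n$.

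The case $m=1$ includes chains that mix in relative error within $\tau$ steps. Larger $m$ allows the chain to be trapped in different regions for arbitrarily long times.

### 3.2 Total advantage

The next inequality is the basis of all our upper bounds.

**Theorem 1.** *Let $\pi$ be a policy such that $p_\pi^\tau$ has coarse rank at most $m$. For every discount factor, every initial distribution and every bounded $f$,*
$$\|A_f\|_1\le\kappa\,\|f\|_1.$$

The proof shows that the value of the current state tends to stay near a set of $m+2$ levels, and that it has a bounded budget for fluctuating around each level.

*Proof.* By linearity we may assume $f\ge0$. Write $P=p_\pi$, $V=V_f$ and $D=\tau\|f\|_1$. Choose $\bar v>0$ such that $0\le V\le\bar v$. Since $\gamma^twP^t=\sum_{i\ge t}\gamma^i\mu P^i\le w$,
$$\int\gamma^tP^tg\,dw\le\int g\,dw\qquad\text{for all }g\ge0.\tag{3}$$

Start the process at $s$. Using an independent coin, let $Y=V(s_\tau)$ with probability $\gamma^\tau$, and $Y=0$ otherwise. Define
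$$F(s)=\mathbb E_s\sum_{t<\tau}\gamma^tf(s_t,a_t),\qquad X(s)=\mathbb E_sY=V(s)-F(s).$$
By (3), $\int F\,dw\le D$. The value $Q_f(s,a)$ is the mean of $\sum_{t<\tau}\gamma^tf(s_t,a_t)+Y$ given $a_0=a$. Jensen's inequality therefore gives
$$\|A_f\|_1\le2D+\int\mathbb E_s|Y-X(s)|\,dw.\tag{4}$$

*Step 1: fluctuation around one level.* For $x\in[0,\bar v]$, let
$$\Phi_x(s)=\mathbb E_s|Y-x|-|X(s)-x|\ge0.$$
The identity $|y|=2y_+-y$ gives $\Phi_x=2[\gamma^\tau P^\tau(V-x)_+-(X-x)_+]$. By (3),
$$\int\Phi_x\,dw\le2\int\big[(V-x)_+-(X-x)_+\big]dw\le2\int F\,dw\le2D.\tag{5}$$
Also $\Phi_0=\Phi_{\bar v}=0$, because $Y\in[0,\bar v]$.

*Step 2: few intervals carry much mass.* For $I=[x,x']\subseteq[0,\bar v]$, define the tent function
$$h_I(y)=\tfrac12|y-x|+\tfrac12|y-x'|-\big|y-\tfrac{x+x'}2\big|.$$
It vanishes outside $I$, and on $I$ it equals the distance to the nearer endpoint. Call $M(I)=\int h_I(X)\,dw$ the mass of $I$. Since $h_I(0)=0$,
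$$g_I(s):=\mathbb E_sh_I(Y)=\gamma^\tau P^\tau(h_I\circ V)(s).$$
Moreover, $g_I-h_I(X)=\frac12\Phi_x+\frac12\Phi_{x'}-\Phi_{(x+x')/2}$. Thus (5) implies
$$\|g_I-h_I(X)\|_1\le4D.\tag{6}$$

We claim that, among any $m+1$ intervals $I_j$ with disjoint interiors, one has mass at most $12D$. Let $\widetilde P$ approximate $P^\tau$ as in Definition 1. There are coefficients $c_j$ with $\sum_j|c_j|=1$ and $\sum_jc_j\widetilde P(h_{I_j}\circ V)=0$. The tents are nonnegative, so $|g_{I_j}-\gamma^\tau\widetilde P(h_{I_j}\circ V)|\le g_{I_j}/2$. It follows that
$$\Big|\sum_jc_jg_{I_j}\Big|\le\frac12\sum_j|c_j|\,g_{I_j}.$$
Put $\overline M=\sum_j|c_j|M(I_j)$. No two tents are nonzero at the same point. Using (6) twice,
$$\overline M=\Big\|\sum_jc_jh_{I_j}(X)\Big\|_1\le\Big\|\sum_jc_jg_{I_j}\Big\|_1+4D\le\frac{\overline M+4D}2+4D.$$
Hence $\overline M\le12D$, which proves the claim.

*Step 3: choosing the levels.* Fix $\vartheta>12D$. Starting from $0$, cut off consecutive intervals of mass exactly $\vartheta$, for as long as the remaining part of $[0,\bar v]$ has mass greater than $\vartheta$. This is possible because $M([x,x'])$ is continuous in $x'$ and vanishes at $x'=x$. By Step 2, at most $m$ cuts are made.

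Let $\mathcal X$ consist of the cut points together with $0$ and $\bar v$. These points delimit at most $m+1$ intervals, each of mass at most $\vartheta$. Therefore
$$\int\operatorname{dist}(X,\mathcal X)\,dw\le(m+1)\vartheta.$$
If $x\in\mathcal X$ is nearest to $X(s)$, then
$$\mathbb E_s|Y-X(s)|\le\mathbb E_s|Y-x|+|X(s)-x|\le\sum_{x'\in\mathcal X}\Phi_{x'}(s)+2\operatorname{dist}(X(s),\mathcal X).$$
By (5), the integral in (4) is at most $2mD+2(m+1)\vartheta$. Letting $\vartheta$ decrease to $12D$ gives $\|A_f\|_1\le26(m+1)D$. ∎

The inequality extends to vector-valued $f$. Apply it to $\langle z,f\rangle$ and average over $z\sim\mathcal N(0,I)$ to obtain
$$\int\|A_f\|\,dw\le\kappa\int\|f\|\,dw.\tag{7}$$

### 3.3 Policy perturbations

For a function $u(s,a)\in[-1,1]$ and $|t|<1/2$, define
$$\pi^{t,u}(a|s)=\pi(a|s)\big[1+t\big(u(s,a)-\mathbb E_{a'}u(s,a')\big)\big].$$
This policy is easy to execute. Draw $a$ and $a'$ independently from $\pi(\cdot|s)$. Play $a$ with probability $\frac12+\frac t2(u(s,a)-u(s,a'))$, and otherwise play $a'$.

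**Theorem 2.** *Let $\pi$ be as in Theorem 1. For $|t|<1/\kappa$,*
$$J(\pi^{t,u})=\sum_{j\ge0}c_jt^j,\qquad c_0=J(\pi),\quad c_1=\int uA\,dw,\quad|c_j|\le\kappa^jJ(\pi).$$

*Proof.* Define $\mathcal Bf(s)=\mathbb E_a[uA_f]$, and let $w_t$ be the occupancy measure of $\pi^{t,u}$. Since $\mathbb E_aA_f=0$, equation (1) becomes
$$\int f\,dw_t=\int f\,dw+t\int\mathcal Bf\,dw_t.$$
Iterating $n$ times gives $J(\pi^{t,u})=\sum_{j<n}c_jt^j+O(t^n)$, where $c_j=\int\mathcal B^jr\,dw$. By Theorem 1, $\|\mathcal Bf\|_1\le\kappa\|f\|_1$, so $|c_j|\le\kappa^jJ(\pi)$.

The kernel $p_{\pi^{t,u}}$ is affine in $t$, and $I-\gamma p_{\pi^{t,u}}$ has a bounded inverse on bounded functions. Hence $J(\pi^{t,u})$ is real analytic on $(-1/2,1/2)$. Its Taylor series at zero converges for $|t|<1/\kappa$, and equals the function there by the identity theorem. ∎

This gives an improvement bound for arbitrary updates in which the horizon does not appear.

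**Corollary 3.** *Let $\pi$ be as in Theorem 1, and let $\pi'=\pi(1+v)$ be a policy with $|v|\le\eta<1/\kappa$. Then*
$$J(\pi')-J(\pi)\ge\int vA\,dw-\frac{(\kappa\eta)^2}{1-\kappa\eta}\,J(\pi).$$

*Proof.* Apply Theorem 2 with $u=v/\eta$ and $t=\eta$. ∎

### 3.4 Policy Hessian

We now strengthen the moment conditions of Papini et al. (2022) to a tail condition. Appendix B shows that some strengthening is necessary.

**Definition 2.** Let $Z=\|\psi\|^2+\|\nabla^2\log\pi_\theta\|$, where the matrix norm is spectral. A policy class is *$(G,\beta)$-smoothing* if
$$\mathbb E_a(Z-G^2)_+\le\beta G^2\qquad\text{for all }s\text{ and }\theta.$$
It is *$(G,\beta)$-smoothing in trace norm* if the same holds when the matrix norm is the sum of singular values.

The two standard classes satisfy the trace-norm condition, as verified in Appendix B.

| Policy, with features of norm at most $M$ | $G^2$ | $\beta$ |
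|---|---|---|
| Linear Softmax, unit temperature | $5M^2$ | $0$ |
| Linear Gaussian, standard deviation $\sigma$ | $(M/\sigma)^2(2+4\log(1/\beta))$ | any value in $(0,1)$ |

**Theorem 4.** *Suppose Assumption 1 holds and the class is $(G,\beta)$-smoothing with $\beta\le1/H$. Then, for all $\theta$,*
$$\|\nabla^2J(\theta)\|\le L:=2(\kappa+1)^2G^2.$$
*If the class is $(G,\beta)$-smoothing in trace norm, the bound holds in trace norm.*

*Proof.* Both matrix norms satisfy $\|xy^\top\|=\|x\|\|y\|$, so one argument covers both. Since $(\|\psi\|-G)_+\le(Z-G^2)_+/(2G)$,
$$\int(Z-G^2)_+\,dw\le G^2,\qquad\int(\|\psi\|-G)_+\,dw\le\frac{H\beta G}2\le\frac G2.\tag{8}$$
From any initial distribution, Theorem 1 gives $\|A\|_1\le\kappa$. Together with $|A|\le1$, this yields
$$\int Z|A|\,dw\le(\kappa+1)G^2,\qquad\int\|\psi\||A|\,dw\le G_1:=(\kappa+\tfrac12)G.\tag{9}$$

Let $f(s)=\mathbb E_a[\psi A]$. The gradient formula, applied from a fixed initial state, says that $\nabla V=V_f$. Hence $\|\nabla V\|\le G_1$ everywhere. Also $\nabla Q=\gamma p\nabla V=Q_f-f$, so
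$$\nabla Q-\mathbb E_a\nabla Q=A_f,\qquad\|A_f(s,a)\|\le2G_1.$$
By (7) and (9), $\int\|A_f\|\,dw\le\kappa G_1$. Using (8),
$$\int\|\psi\|\|A_f\|\,dw\le G\cdot\kappa G_1+\frac G2\cdot2G_1=(\kappa+1)GG_1.$$
Since $\mathbb E_a\psi=0$, we may replace $\nabla Q$ by $A_f$ in (2). The Hessian norm is then at most $(\kappa+1)G^2+2(\kappa+1)GG_1=L$. ∎

The order $m^2$ cannot be improved (Appendix B). When $\beta=0$, the bound is uniform in $\gamma$. It therefore passes to the average reward whenever the latter is the pointwise limit of the normalized discounted performance, as it is in every finite MDP, including multichain ones.

## 4 Horizon-Free Gradient Estimation

Theorem 4 removes the horizon from the step size. To remove it from the batch size, we perturb the policy in a way that stays fixed throughout an episode. In this section, Assumption 1 holds, $\pi=\pi_\theta$, and $\lambda\in[0,1)$.

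### 4.1 Safe probes

**Lemma 5.** *Fix $u(s,a)\in[-1,1]$ and $\zeta\in(0,1)$. One episode suffices to produce a random variable $Y$ with*
$$\Big|\mathbb EY-\int uA\,dw\Big|\le\zeta,\qquad|Y|\le W=O\Big(\frac{\kappa\log^3(\kappa/\zeta)}{1-\lambda}\Big).$$
*The policy $\pi'$ executed in this episode always satisfies $|J(\pi')-J(\pi)|\le\frac{1-\lambda}3J(\pi)$.*

We call $Y$ a *probe of $u$ with bias $\zeta$*.

*Proof.* We use the kernel construction of Polyak and Tsybakov (1990). With $P_j$ denoting the Legendre polynomials, let
$$\mathcal K(x)=\sum_{j=1}^\ell(2j+1)P_j'(0)P_j(x).$$
If $U$ is uniform on $[-1,1]$, orthogonality gives $\mathbb E[\mathcal K(U)U^j]=\mathbf 1\{j=1\}$ for $0\le j\le\ell$. Since $|P_j|\le1$ on $[-1,1]$ and $|P_j'(0)|\le j$, we have $|\mathcal K(U)|\le3\ell^3$.

Set $h=(1-\lambda)/(4\kappa)$. Draw $U$, execute $\pi'=\pi^{hU,u}$, observe the return $R$, and output $Y=R\,\mathcal K(U)/h$. Then $|Y|\le3\ell^3/h$. By Theorem 2, the bias is at most
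$$\frac{3\ell^3}h\sum_{j>\ell}(\kappa h)^j\le4\kappa\ell^34^{-\ell}.$$
This is below $\zeta$ for some $\ell=O(\log(\kappa/\zeta))$. The same theorem bounds the relative change in performance by $\kappa h/(1-\kappa h)\le(1-\lambda)/3$. ∎

### 4.2 Estimating the full gradient

Probing each coordinate separately would cost a factor $d$. Theorem 1 lets us avoid this, because it shows that the gradient is a combination of score vectors with total absolute weight at most $\kappa$.

Let $\bar\psi=\psi\min\{1,G/\|\psi\|\}$ and $\bar g=\int\bar\psi A\,dw$. As in (8),
$$\|\bar g-\nabla J\|\le H\beta G/2.\tag{10}$$
Let $c_*$ be the mean absolute value of a standard normal variable. The estimator has three stages.

1. Run $n_1$ episodes with $\pi_\theta$. Let $C$ be the convex hull of the vectors $\pm4\kappa\bar\psi(s_t,a_t)$ observed at times $t<T$.
2. For $j=1,\dots,n_2$, draw $z_j\sim\mathcal N(0,I_d)$. Obtain a probe $Y_j$, with bias $\epsilon/(8G)$, of the function $u_j=G^{-1}\|\bar\psi\|\operatorname{sign}\langle z_j,\bar\psi\rangle$.
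3. Output the Euclidean projection $\hat g$ onto $C$ of the vector $y=\frac G{c_*n_2}\sum_jY_jz_j$.

**Theorem 6.** *Let the class be $(G,\beta)$-smoothing, with $0<\epsilon\le G$ and $H\beta G\le\epsilon/4$. For suitable $n_1,n_2,T$, the estimator satisfies $\|\hat g-\nabla J(\theta)\|\le\epsilon$ with probability at least $1-\delta$. It uses*
$$\widetilde O\Big(\frac{\kappa^4G^4\log(2H)}{(1-\lambda)^2\epsilon^4}\Big)$$
*episodes.*

Here and in Theorems 7 and 8, $\widetilde O$ hides only powers of $\log(\kappa G/(\epsilon\delta))$.

*Proof.* We first show that $C$ contains a point close to $\bar g$. For one episode, let
$$S=\sum_{t\ge0}\gamma^t|A(s_t,a_t)|,\qquad X=\sum_{t<T}\gamma^tA(s_t,a_t)\bar\psi(s_t,a_t).$$
Theorem 1 gives $\mathbb ES\le\kappa$. Because that theorem holds from every initial distribution, the terms of $S$ from time $t$ onward have conditional mean at most $1+\kappa$, given the history through $a_t$. Expanding the square yields $\mathbb ES^2\le2\kappa(1+\kappa)\le3\kappa^2$.

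Applying Theorem 1 from the distribution of $s_T$ gives $\|\mathbb EX-\bar g\|\le G\kappa\gamma^T$. This is at most $\epsilon/16$ for $T=\lceil H\log(16\kappa G/\epsilon)\rceil$.

Consider the averages $\bar S$ and $\bar X$ over a group of $\lceil3072\kappa^2G^2/\epsilon^2\rceil$ episodes. By Markov's inequality, $\bar S\le4\kappa$ with probability at least $3/4$, and in that case $\bar X\in C$. Since $\|X\|\le GS$, Chebyshev's inequality gives $\|\bar X-\mathbb EX\|\le\epsilon/16$ with probability at least $3/4$. Let the first stage consist of $\lceil\log_2(2/\delta)\rceil$ such groups. With probability at least $1-\delta/2$, there is then a point $g^\circ\in C$ with $\|g^\circ-\bar g\|\le\epsilon/8$.

Now condition on the first stage. Rotational symmetry gives $\mathbb E[z_ju_j(s,a)]=c_*\bar\psi(s,a)/G$. Along any unit vector, the probe bias contributes at most $\epsilon/8$ to $\mathbb Ey$. Thus $\|\mathbb Ey-\bar g\|\le\epsilon/8$, and $\|\mathbb Ey-g^\circ\|\le\epsilon/4$.

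The polytope $C$ has at most $2n_1T$ vertices $v$, each of norm at most $4\kappa G$. Since $|Y_j\langle z_j,v\rangle|\le W|\langle z_j,v\rangle|$, these variables are sub-Gaussian with parameter $O(W\kappa G)$. By a union bound, some
$$n_2=O\big(\kappa^2G^4W^2\epsilon^{-4}\log(n_1T/\delta)\big)$$
ensures $\sup_{v\in C}|\langle y-\mathbb Ey,v\rangle|\le\epsilon^2/16$ with probability at least $1-\delta/2$.

Put $e=\|\hat g-g^\circ\|$. The optimality condition for projection gives
$$e^2\le\langle y-g^\circ,\hat g-g^\circ\rangle\le\frac\epsilon4e+\frac{\epsilon^2}8,$$
so $e\le\epsilon/2$. With (10), the total error is at most $\epsilon/2+\epsilon/8+\epsilon/8$. ∎

The advantages appear only in the proof. The algorithm never estimates them.

## 5 Algorithm

We can now run the update of SPG with a step size and a batch size that are both free of polynomial dependence on $H$.

> **Algorithm 1 (Horizon-Free SPG).** Set $K=\lfloor9L/\epsilon^2\rfloor$. For $k=0,\dots,K$:
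>
> 1. Compute $\hat g$ at $\theta_k$ by Theorem 6, with accuracy $\epsilon/4$ and failure probability $\delta/(K+1)$.
> 2. If $\|\hat g\|\le3\epsilon/4$, return $\theta_k$.
> 3. Otherwise set $\theta_{k+1}=\theta_k+\hat g/(2L)$.

Call a run *successful* if $J(\theta_k)$ increases at every update, the executed policies satisfy the $\lambda$-milestone constraint, and an $\epsilon$-stationary point is returned.

**Theorem 7.** *Suppose Assumption 1 holds and the class is $(G,\beta)$-smoothing, with $0<\epsilon\le G$ and $H\beta G\le\epsilon/16$. Algorithm 1 is successful with probability at least $1-\delta$, and uses*
$$\widetilde O\Big(\frac{\kappa^6G^6\log(2H)}{(1-\lambda)^2\epsilon^6}\Big)$$
*episodes.*

*Proof.* With probability at least $1-\delta$, all estimates are accurate. On this event, a returned point is $\epsilon$-stationary. At an update, $\|\hat g\|>3\epsilon/4$, so $\langle\nabla J,\hat g\rangle\ge\frac23\|\hat g\|^2$. Theorem 4 gives
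$$J(\theta_{k+1})-J(\theta_k)\ge\Big(\frac13-\frac18\Big)\frac{\|\hat g\|^2}L\ge\frac{\epsilon^2}{9L}.$$
Since $0\le J\le1$, there are at most $K$ updates, and the algorithm returns.

Let $x=(1-\lambda)/3$. By Lemma 5, every policy executed at iteration $k$ has performance in $[(1-x)J(\theta_k),(1+x)J(\theta_k)]$. The sequence $J(\theta_k)$ is increasing and $(1-x)/(1+x)\ge\lambda$, so the milestone constraint holds. ∎

### 5.1 A faster algorithm under the trace-norm condition

Under the trace-norm condition, a Gaussian step has second-order error of the same order as a step in one direction. It is therefore enough to estimate one directional derivative per update.

Let $q\ge2$ be the smallest integer such that $8q(K+1)2^{-q}\le\delta$, where now $K=\lfloor640qL/\epsilon^2\rfloor$. Thus $q=O(\log(\kappa G/(\epsilon\delta)))$. Set
$$\alpha=\frac\epsilon{80qL},\qquad\Gamma=G\sqrt{2q+2\log\frac{32\kappa G}\epsilon},\qquad n=\Big\lceil2q\Big(\frac{32\Gamma W}\epsilon\Big)^2\Big\rceil,$$
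where $W$ is the bound of Lemma 5 for bias $\epsilon/(32\Gamma)$.

> **Algorithm 2.** For $k=0,\dots,K$, repeat the following trial up to $q$ times at $\theta_k$. If no trial is accepted, return $\theta_k$.
>
> 1. Draw $z\sim\mathcal N(0,I_d)$. Let $u$ be $\langle z,\bar\psi\rangle/\Gamma$ clipped to $[-1,1]$.
> 2. Let $\hat c$ be $\Gamma$ times the average of $n$ probes of $u$.
> 3. If $|\hat c|\ge3\epsilon/8$, accept: set $\theta_{k+1}=\theta_k+\alpha\operatorname{sign}(\hat c)z$ and go to the next $k$.

**Theorem 8.** *Suppose Assumption 1 holds and the class is $(G,\beta)$-smoothing in trace norm, with $0<\epsilon\le G$ and $H\beta G\le\epsilon/(23\sqrt q)$. Algorithm 2 is successful with probability at least $1-\delta$, and uses*
$$\widetilde O\Big(\frac{\kappa^4G^4}{(1-\lambda)^2\epsilon^4}\Big)$$
*episodes.*

For Softmax policies, $\beta=0$ and the bound contains neither $H$ nor $d$. For Gaussian policies, an inverse-polynomial choice of $\beta$ meets the condition, and $H$ enters only through logarithms.

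*Proof.* Fix a trial and put $c=\langle\nabla J(\theta_k),z\rangle$. The error $\hat c-c$ has four sources, each of which is at most $\epsilon/32$ outside a small event.

- *Truncating the score.* By (10), $|\langle z,\nabla J-\bar g\rangle|\le\sqrt{2q}\,H\beta G/2\le\epsilon/32$, except with probability $2e^{-q}$.
- *Clipping $u$.* This error is at most $\int(|\langle z,\bar\psi\rangle|-\Gamma)_+|A|\,dw$. By Theorem 1, its mean is at most $\kappa Ge^{-\Gamma^2/(2G^2)}=e^{-q}\epsilon/32$. Markov's inequality bounds the failure probability by $e^{-q}$.
- *Probe bias.* This is at most $\epsilon/32$ by construction.
- *Sampling.* Hoeffding's inequality bounds the failure probability by $2e^{-q}$.

In addition, Theorem 4 and Lemma 11 in Appendix A give
$$J(\theta_k\pm\alpha z)\ge J(\theta_k)\pm\alpha c-10q\alpha^2L$$
for both signs, except with probability $2e^{-q}$.

Outside these events, $|\hat c-c|\le\epsilon/8$. An accepted trial then has $\operatorname{sign}(\hat c)c\ge\epsilon/4$, and improves performance by at least $\alpha\epsilon/4-10q\alpha^2L=\alpha\epsilon/8$. Hence at most $K$ trials are accepted.

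Conversely, outside the same events, a trial with $|c|\ge\epsilon/2$ is accepted. If $\|\nabla J(\theta_k)\|>\epsilon$, each direction satisfies $|c|\ge\epsilon/2$ with probability greater than $1/2$. All $q$ directions fail to do so with probability at most $2^{-q}$.

The total failure probability is at most $(7q+1)(K+1)2^{-q}\le\delta$. The milestone constraint follows as in Theorem 7, and at most $q(K+1)n$ episodes are used. ∎

If safety is not required, global search is also horizon-free, at exponential cost in the other parameters.

**Corollary 9.** *Under the trace-norm hypotheses of Theorem 4, let $J^*=\max_{\|\theta\|\le B}J(\theta)$ and $0<\epsilon<1$. With probability at least $1-\delta$, a parameter in $\mathbb R^d$ with performance at least $J^*-2\epsilon$ can be found from $O(N\epsilon^{-2}\log(N/\delta))$ episodes, where $N=\lceil4\epsilon^{-2}e^{LB^2/\epsilon}\log(2/\delta)\rceil$.*

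*Proof.* Assume $J^*>\epsilon$, since otherwise there is nothing to prove. Let $\theta^*$ attain $J^*$, and put $\eta^2=\epsilon/L$ and $E=\{\theta:J(\theta)\ge J^*-\epsilon\}$. Identity (11) in Appendix A gives $\mathbb EJ(\theta^*+\eta z)\ge J^*-\epsilon/2$. Thus $E$ has probability at least $\epsilon/2$ under $\mathcal N(\theta^*,\eta^2I)$.

The density of this law relative to $\mathcal N(0,\eta^2I)$ has second moment at most $e^{B^2/\eta^2}$. By the Cauchy–Schwarz inequality, $E$ has probability at least $\epsilon^2e^{-B^2/\eta^2}/4$ under $\mathcal N(0,\eta^2I)$. Draw $N$ parameters from the latter law, evaluate each to accuracy $\epsilon/2$, and return the best. ∎

### 5.2 The price of strict monotonic improvement

Theorems 7 and 8 become vacuous as $\lambda$ tends to $1$. For $\lambda=1$, Algorithm 1 can instead use the on-policy G(PO)MDP estimate $\sum_{t<T}\gamma^tr(s_t,a_t)M_t$ (Baxter and Bartlett, 2001), where $M_t=\sum_{i\le t}\psi(s_i,a_i)$.

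Its norm is at most $\max_{t<T}\|M_t\|$, so Doob's inequality bounds its second moment by $8TG^2$. Its bias is at most $G\sum_{t\ge T}\gamma^t\sqrt{2(t+1)}$, which is below $\epsilon/8$ for some $T=O(H\log(2HG/\epsilon))$. With median-of-means aggregation (Minsker, 2015), this gives strict monotonic improvement from $H\kappa^2G^4\epsilon^{-4}$ episodes, up to logarithmic factors.

For fixed $\kappa,G,\epsilon,\delta$, the better of the two approaches costs $\min\{H,(1-\lambda)^{-2}\}$ episodes, again up to logarithmic factors. This is optimal.

**Theorem 10.** *Let $\gamma\ge1/2$ and $\lambda\in[0,1]$. There are two POMDPs with four hidden states and a one-parameter Softmax class, with $M=1$ and $\theta_0=0$, for which the following holds. Suppose a learner uses at most $N$ episodes and, in each POMDP, with probability at least $3/4$:*

- *executes only stationary policies of the observation that have performance at least $\lambda J(\theta_0)$;*
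- *returns a $\frac1{100}$-stationary parameter with performance at least $J(\theta_0)$.*

*Then $N\ge\frac1{176}\min\{H,(1-\lambda)^{-2}\}$.*

*Proof.* Index the environments by $b=\pm1$. The hidden states are $0$, $1$, *goal* and *end*. There is one observation, and the actions are $a=\pm1$. The initial state is a fair bit. From $x\in\{0,1\}$, the process moves as follows.

- With probability $1/H$ it *settles*, moving to *goal* if $x=1$ and to *end* if $x=0$.
- With probability $1/H$ it redraws $x$ from Bernoulli$(1/2+ba/4)$.
- Otherwise it stays at $x$.

The state *goal* pays $1$ and leads to *end*, which is absorbing. All other rewards are zero.

A policy is determined by $y=\mathbb Ea$, and the Softmax class has $y=\tanh\theta$. The settling time $\nu$ is geometric and independent of the actions. Summing geometric series gives
$$c_0:=\mathbb E\gamma^\nu=\frac\gamma{1+\gamma},\qquad c_1:=\mathbb E[\gamma^\nu;\text{ some redraw occurs}]=\frac\gamma{1+\gamma}-\frac\gamma{1+2\gamma}.$$
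Hence $J=c_0/2+c_1by/4$, with $c_1\ge c_0/4\ge1/12$.

The first requirement on the learner implies $by\ge-8(1-\lambda)$ for every executed policy. Also $|\nabla J(0)|\ge1/48$, so the second requirement forces the returned parameter to have sign $b$.

Turn the learner into a test for $b$. If it proposes a policy with $|y|>8(1-\lambda)$, stop before executing it and answer $\operatorname{sign}y$. Otherwise answer the sign of the returned parameter. This test is correct with probability at least $3/4$ in both environments. By Pinsker's inequality, the KL divergence between its two transcript laws is at least $1/2$.

We bound the divergence contributed by one episode, even when $\nu$ is revealed. Given the policy, the law of $\nu$ and of the actions does not depend on $b$. Given these, each step before the settling step is a redraw independently with probability $\omega=1/(H-1)\le2/H$. Conditioning on the last redraw, the probability of reaching *goal* is
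$$\frac12+\frac b4\sum_{t\le\nu-2}\omega_ta_t,\qquad\omega_t=\omega(1-\omega)^{\nu-2-t}.$$
Here $\sum_t\omega_t\le1$ and $\sum_t\omega_t^2\le2/H$. For $|v|\le1/4$, the divergence between Bernoulli$(1/2+v)$ and Bernoulli$(1/2-v)$ is at most $64v^2/3$. Each episode of the test therefore contributes at most
$$\frac43\,\mathbb E\Big(\sum_t\omega_ta_t\Big)^2\le\frac43\Big(y^2+\frac2H\Big)\le88\max\Big\{(1-\lambda)^2,\frac1H\Big\}.$$
The chain rule for KL divergence completes the proof. ∎

## 6 Related Works

**Policy gradient.** Smoothing policies, the SPG update and the milestone constraint are due to Papini et al. (2022). For rewards in $[0,1/H]$, Yuan et al. (2022) obtain the smoothness constant $H(\xi_2+\xi_3)$. Here $\xi_2$ and $\xi_3$ bound the mean squared score and the mean norm of the observed information. Their result needs no rank or tail assumption, and Appendix B shows that neither can simply be dropped from ours. Variance-reduced methods (Xu et al., 2020; Paczolay et al., arXiv:2610.03165) attain order $\epsilon^{-3}$. This is better than our dependence on accuracy, but their cost is polynomial in $H$. Kumar et al. (2024) prove smoothness of the average reward in ergodic tabular MDPs, with constants that depend on the mixing rate. The improvement bounds of Kakade and Langford (2002) and Schulman et al. (2015) have penalties that grow with $H$. Corollary 3 avoids this growth by controlling probability ratios.

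**Perturbation of Markov chains.** O'Cinneide (1993) proved that a small relative perturbation of an irreducible $m$-state chain changes its stationary distribution by a relative amount at most $O(m)$ times as large. Thiede et al. (2015) refined this result. It is the closest precedent for Theorems 1 and 2, which replace the number of states by the coarse rank on an arbitrary state space. Step 1 of our proof is a discrete form of the classical local-time bound for martingales. To our knowledge, Steps 2 and 3 and the resulting inequality are new.

**Horizon-free learning.** Following a question of Jiang and Agarwal (2018), horizon-free guarantees were obtained for tabular MDPs (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026) and for linear MDPs with known features (Zhang et al., 2024). Relative perturbations of finite MDPs also play a role in the tabular analyses. Those algorithms find globally optimal policies, but rely on observed states or given features. Dann et al. (2021) assume only a policy class and a low-rank induced kernel, as we do, and show that $H^{\Theta(m)}$ episodes are needed for arbitrary finite classes in the finite-horizon setting. Corollary 9 shows that bounded-norm Softmax comparators behave very differently in the discounted setting.

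**Estimation tools.** Perturbations that stay fixed during an episode appear in the state-dependent exploration of Rückstieß et al. (2008). Vemula et al. (2019) compare action-space exploration, whose cost grows with the horizon, with parameter-space exploration, whose cost grows with the dimension. Our estimators avoid polynomial dependence on both. Denoising by projection onto a polytope is a standard device; see Nikolov et al. (2013). The use of Hessian trace bounds in zeroth-order optimization is also known (Yue et al., 2023; arXiv:2612.06907). Theorem 4 supplies such a bound for the performance, uniformly in the horizon.

## 7 Conclusion

We have shown that the coarse rank of the dynamics bounds the total absolute advantage along an episode. This one inequality yields horizon-free step sizes, safe exploratory perturbations, and gradient estimates that need neither a critic nor a representation. It also separates two notions of safety. Strict monotonic improvement can cost a number of episodes linear in the horizon, while the milestone constraint with any fixed $\lambda<1$ removes that cost.

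Several limitations remain. The algorithms need an upper bound on $\kappa$, and the coarse rank of a control system can be exponential in its state dimension. Our polynomial guarantees concern stationary points. We have proved optimality of the order $m^2$ in the smoothness constant and of the trade-off between $H$ and $\lambda$, but not of the exponents of $\kappa$ and $\epsilon$ in the episode counts.

## Appendix A: Gaussian Steps under a Trace-Norm Bound

**Lemma 11.** *Let $J$ be bounded and twice continuously differentiable on $\mathbb R^d$, with Hessian of trace norm at most $L$. For $z\sim\mathcal N(0,I_d)$ and $q\ge2$, with probability at least $1-e^{-q}$,*
$$|J(\theta+\alpha z)-J(\theta)-\alpha\langle\nabla J(\theta),z\rangle|\le10q\alpha^2L.$$

*Proof.* Put $f(x)=J(\theta+\alpha x)$ and $\Lambda=\alpha^2L$. The Laplacian satisfies $|\Delta f|\le\Lambda$, and the heat equation gives
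$$\mathbb Ef(x+z)-f(x)=\frac12\int_0^1\mathbb E\,\Delta f(x+\sqrt t\,z)\,dt.\tag{11}$$
Differentiating the Gaussian density shows that the integrand is $\Lambda/\sqrt t$-Lipschitz in $x$. Writing $v=\mathbb E\nabla f(z)$, we obtain
$$|\mathbb Ef(z)-f(0)|\le\Lambda/2,\qquad\|v-\nabla f(0)\|\le\Lambda.$$

We use the Maurey–Pisier inequality (Pisier, 1986), with its constant rounded up to $1.6$. For a continuously differentiable function $\varphi$ whose gradient has polynomial growth, it states that
$$\|\varphi(z)-\mathbb E\varphi(z)\|_{L^q}\le1.6\,\|\langle\nabla\varphi(z),z'\rangle\|_{L^q},$$
where $z'$ is an independent copy of $z$.

Let $h(x)=f(x)-\mathbb Ef(z)-\langle v,x\rangle$. Both $h$ and $\nabla h$ have Gaussian mean zero. Apply the inequality first to $h$, and then to $\langle\nabla h(\cdot),z'\rangle$ with $z'$ fixed. With a third independent copy $z''$,
$$\|h(z)\|_{L^q}\le2.56\,\|z''^\top\nabla^2f(z)z'\|_{L^q}\le2.56\,q\Lambda.$$
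The last step conditions on $z$ and uses the singular value decomposition, together with the bound $\sqrt q$ on the $L^q$ norm of a standard normal variable.

The Taylor remainder equals $h(z)+\mathbb Ef(z)-f(0)+\langle v-\nabla f(0),z\rangle$. Its $L^q$ norm is at most $(2.56q+\frac12+\sqrt q)\Lambda\le3.6\,q\Lambda$. Markov's inequality finishes the proof, since $3.6e<10$. ∎

## Appendix B: Common Policies and Tightness

**Softmax policies.** Let $\pi_\theta(a|s)\propto\exp\langle\theta,\phi(s,a)\rangle$ with $\|\phi\|\le M$. The score $\phi-\mathbb E_a\phi$ has norm at most $2M$. The Hessian of the log-policy is minus the covariance of $\phi$, whose trace is at most $M^2$. Hence $Z\le5M^2$ in trace norm.

**Gaussian policies.** Let $a=\langle\theta,\phi(s)\rangle+\sigma\xi$ with $\xi$ standard normal. Then $Z\le(M/\sigma)^2(\xi^2+1)$ in trace norm. Put $c=2+4\log(1/\beta)$. Using $x_+\le4e^{x/4-1}$ and $\mathbb Ee^{\xi^2/4}=\sqrt2$,
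$$\mathbb E(\xi^2+1-c)_+\le4\sqrt2\,e^{-5/4}\beta\le c\beta.$$

**The order $m^2$ is tight.** For even $m$, consider a walk on $\{0,\dots,m\}$ that starts at $m/2$. Action $a=\pm1$ moves it by $a$, and $\pi_\theta(a)\propto e^{\theta a}$. Reaching $m$ pays $1$, and both endpoints are merged into one absorbing state. The rank is at most $m$. By the gambler's ruin formula, $J(\theta)$ tends to $1/(1+e^{-m\theta})$ as $\gamma\to1$. The second derivative of this limit has maximum $m^2/(6\sqrt3)$. Every smoothness constant that is uniform in $\gamma$ is at least this large. In view of the proof of Theorem 4, the linear dependence on $m$ in Theorem 1 is also tight.

**Moment bounds alone do not suffice.** Take one live state and one absorbing state. Action $0$ waits, actions $\pm1$ lead to absorption, and action $+1$ pays $1$. In the live state, let
$$\pi_\theta(\pm1)=\frac{1\pm\frac12\sin(\sqrt H\theta)}{4H}.$$
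Then $\mathbb E_aZ=O(1)$, so this class is smoothing in the original sense with absolute constants. However, $J(\theta)=(1+\frac12\sin(\sqrt H\theta))/(4+2\gamma)$ has curvature of order $H$.
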